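\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\IAp}{\mathcal{P}_{\IA}}
\newcommand{\eq}{\mathrm{e}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\down}{\mathord{\downarrow}}

\title{A Direct Proof of Tractability for Preconvex Allen Relations over Totally Ordered Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

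\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Cohen-Solal: algebraic closure decides the satisfiability of multi-scale networks of point relations, or of preconvex interval relations, both for analog scales and for totally ordered qualitative scales. As in the original theorem, intervals are not allowed to collapse to points. The proof sorts the endpoints topologically at each scale and uses their ranks as the digits of a solution. It needs no general tractability theorem and no enumeration of relations, and it does not assume the single-scale case.
\end{abstract}

\section{Introduction}

Qualitative temporal reasoning describes events by their relative positions instead of their dates. Its standard languages are the point algebra $\PA$ and Allen's interval algebra $\IA$~\cite{allen}. Satisfiability is polynomial for the first and NP-complete for the second. It becomes polynomial again on the subclass $\IAp$ of preconvex, or ORD-Horn, relations, where constraint propagation decides it~\cite{nb,ligozat}.

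In multi-scale reasoning, each constraint comes with a level of precision. Two events may be simultaneous when time is counted in days and successive when it is counted in hours. A description then consists of $m$ networks, one per scale, and conversion operators carry information between them~\cite{euzenat}. The scales may be fixed in advance. They may also be unknowns of the problem, in which case they are called qualitative~\cite{cbn15}.

Cohen-Solal~\cite{source} recently proved that propagation still decides satisfiability for $\PA^m$ and $\IAp^m$. The result holds for a fixed family of dense scales, called analog scales, and for totally ordered qualitative scales. Its proof goes through the multi-algebra framework~\cite{cbn17,cbn26}. Analog scales are first shown to give a complete sequential formalism, and three propositions on conversion are checked by enumeration. The weakened slicing theorem, which relies on the minimality of closed convex networks, then handles convex relations. The weakened refinement theorem extends this to preconvex relations, and a transfer theorem leads to qualitative scales. The framework has since been applied to mereological relations~\cite{mereo}. We know of no other proof of the temporal result.

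In this article, we prove the same theorem by writing down a solution. After propagation, the inequalities between endpoints that are forced at a given scale form a preorder, and an inequality forced at one scale is forced at all coarser ones. We sort each preorder separately. Every endpoint thus receives $m$ ranks, which we read from coarse to fine as the digits of its date. The argument treats points and intervals together, and both semantics together. Beyond the definitions, it uses only the existence of topological sorts.

Two ingredients come from earlier work. At a single scale, the idea of a solution that avoids unnecessary equalities is classical: see van Beek~\cite{vanbeek} for points, and Ligozat~\cite{ligozat} and Gerevini and Cristani~\cite{gc} for ORD-Horn relations. The lexicographic combination of one solution per scale is used in~\cite{source} for networks of basic relations. Our contribution is to observe that this combination preserves the two properties that define a topological sort, and that these properties suffice to satisfy the input constraints, whatever relations propagation has produced.

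Section~\ref{sec:background} gives the definitions. Sections~\ref{sec:forced} to~\ref{sec:instants} construct the solution, and Section~\ref{sec:tractable} concludes the proof of the theorem. Section~\ref{sec:max} deduces from the classical hardness result the precise sense in which $\IAp^m$ is the largest tractable subalgebra.

\section{Background}\label{sec:background}

This section fixes the terminology for relations, scales and networks. The setting is that of~\cite{source}.

\subsection{Qualitative Reasoning}

An \emph{entity} in a linear order is either a point, which is its own unique endpoint, or an interval $X$, with endpoints $X^-<X^+$. A given network uses only one kind of entity. A \emph{basic relation} specifies completely how the endpoints of two entities compare. There are three basic relations for points and thirteen for intervals. A \emph{relation} is a set of basic relations, read as a disjunction. The relations form the algebra $\A=\PA$ or $\A=\IA$. We write $\eq$ for equality and $\B$ for the universal relation.

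The \emph{composition} $r\circ r'$ is the set of basic relations $b$ for which there are entities $X,Y,Z$ with $X\mathrel{r}Y$, $Y\mathrel{r'}Z$ and $X\mathrel{b}Z$. A \emph{subclass} is a set of relations closed under composition, intersection and converse. A \emph{subalgebra} is a subclass that contains the basic relations.

\begin{defn}[\cite{nb}]
A relation between $x$ and $y$ is \emph{ORD-Horn} if it is defined by a conjunction of clauses
\begin{equation}\label{eq:clause}
p_1=q_1\wedge\dots\wedge p_\ell=q_\ell\implies C\qquad(\ell\geq0)
\end{equation}
on the endpoints of $x$ and $y$, where $C$ is either an inequality $p\leq q$ or \emph{false}.
\end{defn}

A conclusion $p=q$ is often allowed too; it amounts to two clauses of the form~\eqref{eq:clause}. Every relation of $\PA$ is ORD-Horn, being a conjunction of some of $x\leq y$, $y\leq x$ and $x\neq y$. The ORD-Horn relations of $\IA$ form a subalgebra~\cite{nb}, also known as the preconvex subclass~\cite{ligozat}, which we denote by $\IAp$. Our construction will not use its closure properties.

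\subsection{Multi-Scale Qualitative Reasoning}

Let $\T$ be a linearly ordered set of instants.

\begin{defn}[see~\cite{bettini}]
A \emph{scale} is a family of non-empty subsets of $\T$, its \emph{granules}, such that of any two granules one lies entirely before the other. A \emph{chain} is a sequence of scales $g_0,\dots,g_{m-1}$ in which every granule of $g_j$, for $j\geq1$, is contained in a granule of $g_{j-1}$. The \emph{representative} $\rho_j(t)$ of an instant $t$ is the granule of $g_j$ that contains it, if there is one.
\end{defn}

Thus $g_0$ is the coarsest scale, and for $k<j$,
\begin{equation}\label{eq:mono}
\rho_j(s)\leq\rho_j(t)\implies\rho_k(s)\leq\rho_k(t).
\end{equation}
The conversion operators~\cite{euzenat} express this implication on relations. The \emph{upward conversion} $\up b$ of a basic relation $b$ is the set of basic relations that satisfy every inequality $p\leq q$ between endpoints satisfied by $b$ (Table~\ref{tab:up}). The \emph{downward conversion} is $\down b=\{b'\mid b\in\up b'\}$. Both extend to all relations by union.

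\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$b$ & $\up b$\\
\midrule
$<$ & $<$, $=$\\
$=$ & $=$\\
\midrule
before & before, meets\\
meets & meets\\
overlaps & overlaps, meets, starts, finished by, equals\\
starts & starts, equals\\
during & during, starts, finishes, equals\\
finishes & finishes, equals\\
equals & equals\\
\bottomrule
\end{tabular}
\caption{Upward conversion. The other rows follow by taking converses.}\label{tab:up}
\end{table}

We consider two semantics.
\begin{itemize}
\item The \emph{analog scales}~\cite{source} are a fixed chain on $\T=\Q$. Identify $\Q$ with the lexicographically ordered set $\Q^m$ by an order isomorphism. Two instants lie in the same granule of $g_j$ when their coordinates $0,\dots,j$ agree.
\item With \emph{totally ordered qualitative scales}~\cite{cbn15,source}, the chain is chosen along with the solution, on $\T=\mathbb{Z}$, $\Q$ or $\mathbb{R}$. Its scales must be discrete, that is, their granules are indexed in order by integers.
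\end{itemize}

\subsection{Multi-Scale Networks}

A multi-scale relation is a tuple in $\A^m$. It is basic if all its components are, and the operations act componentwise. In particular, $\PA^m$ and $\IAp^m$ are subalgebras.

A \emph{network} $N$ on $n$ variables assigns a tuple $N^{xy}\in\A^m$ to all distinct variables $x,y$, with $N^{yx}$ the converse of $N^{xy}$. The components $N_j^{xy}$ form a classical network $N_j$. We write $V$ for the set of endpoints of the variables, so that $|V|=n$ for points and $|V|=2n$ for intervals.

\begin{defn}
A map $f$ from $V$ to a linear order \emph{solves} $N_j$ if $f(x^-)<f(x^+)$ for every interval variable $x$, and the images of any two distinct variables $x,y$ satisfy $N_j^{xy}$. A \emph{solution} of $N$ over a chain is a map $u\colon V\to\T$ such that, for every $j$, the map $p\mapsto\rho_j(u(p))$ is defined on $V$ and solves $N_j$.
\end{defn}

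Note that intervals must remain intervals at every scale, as in~\cite{source}.

A network $M$ is \emph{algebraically closed} if, for all distinct $x,y,z$, all $j$ and all $k<j$,
\begin{align}
M_j^{xz}&\subseteq M_j^{xy}\circ M_j^{yz},\label{eq:comp}\\
M_k^{xy}&\subseteq\up M_j^{xy},\label{eq:up}\\
M_j^{xy}&\subseteq\down M_k^{xy}.\notag
\end{align}
The \emph{algebraic closure} of $N$ is obtained by intersecting each left-hand side with the corresponding right-hand side until nothing changes. Each of the $O(mn^2)$ components shrinks at most thirteen times, so this takes time polynomial in $n$ and $m$. By~\eqref{eq:mono} and the definition of composition, no solution over any chain is lost.

A tuple, or a network, is \emph{trivially unsatisfiable} if one of its components is empty. A subclass is \emph{algebraically tractable}, for a given semantics, if every network over it whose algebraic closure is not trivially unsatisfiable has a solution.

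\section{Contributions}

In Sections~\ref{sec:forced} and~\ref{sec:sort}, $N$ is a network over $\PA^m$ or $\IAp^m$ whose algebraic closure $M$ is not trivially unsatisfiable. We build a solution from $M$ and check it against the clauses of $N$.

\subsection{Forced Inequalities}\label{sec:forced}

We begin by extracting from $M$ the only information that we need. Put $M_j^{xx}=\{\eq\}$. Then \eqref{eq:comp} and~\eqref{eq:up} also hold when variables coincide, since $\eq$ is neutral for composition, belongs to the composition of any non-empty relation with its converse, and belongs to $\up\eq$.

\begin{defn}
For an endpoint $p$ of $x$ and an endpoint $q$ of $y$, we write $p\sqsubseteq_j q$ if $p\leq q$ holds in every basic relation of $M_j^{xy}$.
\end{defn}

This description of $\sqsubseteq_j$ by $M_j^{xy}$ is valid for any $p,q$ among the endpoints of $x$ and $y$. Indeed, $M_j^{yx}$ is the converse of the non-empty relation $M_j^{xy}$, and endpoints of a single variable compare in the same way in all basic relations.

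\begin{prop}\label{prop:preorder}
Each $\sqsubseteq_j$ is a preorder on $V$. If $p\sqsubseteq_j q$, then $p\sqsubseteq_k q$ for all $k<j$.
\end{prop}

\begin{proof}
Reflexivity is clear. Let $p\sqsubseteq_j q\sqsubseteq_j s$, where $p,q,s$ are endpoints of $x,y,z$ respectively, and let $b\in M_j^{xz}$. By~\eqref{eq:comp}, there are entities with $X\mathrel{M_j^{xy}}Y$, $Y\mathrel{M_j^{yz}}Z$ and $X\mathrel{b}Z$. Their corresponding endpoints satisfy $p\leq q\leq s$, so $p\leq s$ holds in $b$. Hence $p\sqsubseteq_j s$.

By~\eqref{eq:up}, every basic relation of $M_k^{xy}$ belongs to $\up b$ for some $b\in M_j^{xy}$, and so inherits the inequality $p\leq q$ from $b$. Hence $p\sqsubseteq_k q$.
\end{proof}

\subsection{Sorting the Endpoints}\label{sec:sort}

We now sort each preorder, independently of the others. Let $K=|V|$. Group together the endpoints with $p\sqsubseteq_j q\sqsubseteq_j p$, list the groups in any linear order that extends $\sqsubseteq_j$, and let $f_j(p)\in\{0,\dots,K-1\}$ be the rank of the group of $p$. Define the words
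\[
w_j(p)=\bigl(f_0(p),\dots,f_j(p)\bigr),
\]
and compare words of the same length lexicographically.

\begin{prop}\label{prop:words}
For every $j$, the map $w_j$ solves $N_j$.
\end{prop}

\begin{proof}
The map $w_j$ has two properties:
\begin{itemize}
\item[(a)] If $p\sqsubseteq_j q$, then $w_j(p)\leq w_j(q)$. Indeed, $f_k(p)\leq f_k(q)$ for all $k\leq j$, by Proposition~\ref{prop:preorder}.
\item[(b)] If $w_j(p)=w_j(q)$, then $p\sqsubseteq_j q\sqsubseteq_j p$. Indeed, $f_j(p)=f_j(q)$.
\end{itemize}
For an interval variable $x$, we have $x^-\sqsubseteq_j x^+$ and $x^+\not\sqsubseteq_j x^-$. Thus $w_j(x^-)<w_j(x^+)$.

Consider a clause~\eqref{eq:clause} in the definition of $N_j^{xy}$, and suppose that $w_j$ satisfies its premises. By (b), the premises hold in every basic relation of $M_j^{xy}$. So does the conclusion $C$, because $M_j^{xy}\subseteq N_j^{xy}$. Since $M_j^{xy}$ is not empty, $C$ is not \emph{false}. It is therefore an inequality $p\leq q$ with $p\sqsubseteq_j q$, and $w_j$ satisfies it by (a).
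\end{proof}

\subsection{From Words to Instants}\label{sec:instants}

It remains to read a word as a date, in the way that one reads a year, a month and a day. This only requires enough granules.

\begin{defn}
A chain is \emph{$K$-branching} if $g_0$ has at least $K$ granules and, for $1\leq j<m$, each granule of $g_{j-1}$ contains at least $K$ granules of $g_j$.
\end{defn}

The analog scales are $K$-branching for every $K$. A discrete $K$-branching chain is given by the granules
\begin{equation}\label{eq:base}
g_j(i)=\bigl[\,iK^{m-1-j},\ (i+1)K^{m-1-j}\bigr),\qquad i\in\mathbb{Z}.
\end{equation}

\begin{prop}\label{prop:embed}
For any $K$-branching chain, there are instants $t_v$, indexed by the words $v\in\{0,\dots,K-1\}^m$, such that for every $j$ the representatives $\rho_j(t_v)$ compare exactly as the prefixes $(v_0,\dots,v_j)$ do.
\end{prop}

\begin{proof}
Choose granules $G_0<\dots<G_{K-1}$ of $g_0$. Recursively, inside each chosen granule $G_v$ of $g_{j-1}$, choose granules $G_{v,0}<\dots<G_{v,K-1}$ of $g_j$. If $v<v'$ are words of the same length, their first differing letter shows that $G_v<G_{v'}$. For $v$ of length $m$, take any $t_v\in G_v$. Then $\rho_j(t_v)=G_{v_0,\dots,v_j}$.
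\end{proof}

For the analog scales, one can take for $t_v$ the tuple $v$ itself. For the chain~\eqref{eq:base}, one can take the integer written $v$ in base $K$.

\subsection{Tractable Fragments}\label{sec:tractable}

We can now prove the main theorem of~\cite{source}, together with its corollary on qualitative scales.

\begin{thm}\label{thm:main}
Let $N$ be a network over $\PA^m$ or $\IAp^m$ with $K$ endpoints. If its algebraic closure is trivially unsatisfiable, then $N$ has no solution over any chain. Otherwise, $N$ has a solution over every $K$-branching chain.

In particular, $\PA^m$ and $\IAp^m$ are algebraically tractable subclasses, for analog scales and for totally ordered qualitative scales. In both cases, satisfiability is decided in time polynomial in $n$ and $m$.
\end{thm}

\begin{proof}
The first assertion holds because algebraic closure loses no solution. For the second, put $u(p)=t_{w_{m-1}(p)}$. By Proposition~\ref{prop:embed}, the representatives $\rho_j(u(p))$ compare as the words $w_j(p)$ do, so they solve $N_j$ by Proposition~\ref{prop:words}. The last assertions follow by taking the analog scales or the chain~\eqref{eq:base}.
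\end{proof}

Since basic relations are ORD-Horn, the completeness theorem of~\cite{source} is a special case.

\begin{cor}\label{cor:complete}
In both semantics, every algebraically closed network of basic relations is satisfiable.
\end{cor}

\begin{example}
Take three points and two scales, with $N^{xy}=(=,\neq)$, $N^{yz}=(\neq,\leq)$ and $N^{xz}=(\B,\B)$. Algebraic closure changes the last two tuples to $(<,<)$. We can give $x,y,z$ the ranks $0,0,1$ at the coarse scale and $0,1,2$ at the fine scale. Their words $00$, $01$, $12$ are the integers $0,1,5$ in base $3$. These form a solution with coarse granules $[0,3)$ and $[3,6)$.
\end{example}

\begin{rem}
It matters that we check the clauses of $N$, because $M$ need not be over $\IAp^m$. The relation $r=\{\text{overlaps},\text{starts},\text{finished by}\}$ is ORD-Horn: it says that $x^-\leq y^-<x^+\leq y^+$ and $x\neq y$. Algebraic closure turns $(r,\B)$ into $(r,\down r)$, where $\down r=r\cup\{\text{during},\text{contains}\}$. No clause~\eqref{eq:clause} valid on $\down r$ excludes ``overlapped by'', which has four distinct endpoints and satisfies every inequality common to ``during'' and ``contains''. Thus $\down r$ is not ORD-Horn.
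\end{rem}

\begin{rem}
In~\cite{source}, conversion between analog scales $k<j$ is first defined semantically: $b$ and $b'$ are compatible if some pair of entities satisfies $b$ at scale $j$ and $b'$ at scale $k$. This gives the same operators. Compatibility implies $b'\in\up b$ by~\eqref{eq:mono}. Conversely, if $b'\in\up b$, give each endpoint the word whose letters $0,\dots,k$ are its rank in $b'$ and whose other letters are its rank in $b$, and apply Proposition~\ref{prop:embed}.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} also covers the other chain considered in~\cite{source}, made of the unit intervals and the singletons of $\Q$ or $\mathbb{R}$. For fixed scales, some branching assumption is necessary: the network placing eight points on increasing days of one week is algebraically closed and has no solution.
\end{rem}

\subsection{Maximality}\label{sec:max}

We finish with maximality, which concerns only intervals since $\PA^m$ is the whole algebra. As in~\cite{source}, it is inherited from the single-scale case. We use the following theorem of Nebel and B\"urckert~\cite{nb}: satisfiability is NP-complete for every subalgebra of $\IA$ that is not contained in $\IAp$.

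\begin{cor}
Let $\Sub$ be a subalgebra of $\IA^m$ containing a tuple $R\notin\IAp^m$ with no empty component. Then satisfiability over $\Sub$ is NP-complete, for analog scales and for totally ordered qualitative scales.
\end{cor}

\begin{proof}
For membership in NP, guess a refinement into basic relations and check that it is algebraically closed (Corollary~\ref{cor:complete}).

For hardness, fix $j$ with $R_j\notin\IAp$. Let $[r]$ be the tuple with $r$ in position $j$ and $\B$ elsewhere. Since $\text{before}\circ\text{after}=\B$, the tuple $[\eq]$ is a composition of two basic tuples, and so lies in $\Sub$. For any $R'\in\Sub$ with no empty component, it follows that $[R'_j]=R'\circ[\eq]\in\Sub$. Hence $\{r\mid[r]\in\Sub\}$ is a subalgebra of $\IA$ containing $R_j$, and its satisfiability problem is NP-hard.

Given a classical network over this subalgebra, replace each relation $r$ by $[r]$. A solution of the new network solves the old one at scale $j$. Conversely, given a solution of the old network, assign to each endpoint the word that repeats its rank $m$ times. Proposition~\ref{prop:embed} turns these words into a solution of the new network, in either semantics.
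\end{proof}

Thus, if $\mathrm{P}\neq\mathrm{NP}$, then $\IAp^m$ is the largest tractable subalgebra up to trivially unsatisfiable tuples. This proviso is needed, because adding all such tuples to $\IAp^m$ gives a subalgebra that is still tractable.

\section{Conclusion}

We have shown that one topological sort per scale proves the algebraic tractability of $\PA^m$ and $\IAp^m$, for analog scales and for totally ordered qualitative scales. The proof is constructive: once the algebraic closure is known, the digits of a solution are computed in $O(mn^2)$ steps. The same digits serve for every chain that branches at least as much as there are endpoints.

The lexicographic construction depends on the total order of the scales, and we have kept the assumption that intervals never collapse. Allowing an interval to become a point at a coarse scale, a direction proposed in~\cite{source}, is a natural next test for an argument that works only with endpoints.

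\end{document}
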